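\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\p}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\e}[1]{\mathbb{E}\big[#1\big]}
\newcommand{\GAP}{\mathtt{GAP}}
\newcommand{\SV}{\mathtt{SV}}
\newcommand{\ASP}{(A$_{\mathrm{SP}}$)}

\begin{document}

\title{An Elementary Analysis of Sequential Sampling\\
with Variance Reduction in Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the theorem of Park, Stockbridge, and
Bayraksan that sequential sampling with Antithetic Variates (AV) or Latin
Hypercube Sampling (LHS) stops in finite time and returns an asymptotically
valid confidence interval on the optimality gap. Both conclusions follow from
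one tail bound, which is proved from scratch and for both sampling methods at
once. No central limit theorem is used, and nothing about the sample variance
beyond its nonnegativity. The proof also yields a stronger theorem: the moment
generating function assumption previously imposed on LHS is unnecessary, and the
coverage probability tends to one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the stochastic program
\begin{equation}
\tag{SP}
z^*=\min_{x\in X}F(x),\qquad F(x)=\e{f(x,\tilde\xi)},
\end{equation}
in which $X$ is a subset of a Euclidean space, $\tilde\xi$ is a random vector
with distribution $P$ and support $\Xi\subseteq\mathbb{R}^d$, and $f$ is a real
Borel function. The quality of a point $x\in X$ is measured by its optimality gap
$\mathcal{G}_x=F(x)-z^*$.

A sequential sampling procedure inspects candidates $x_1,x_2,\ldots$ in turn,
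estimates their gaps from growing samples, and accepts the first one whose
estimate is small. Two guarantees are wanted. Some candidate should eventually
be accepted, and the confidence interval reported with it should contain its true
gap. \citet[Theorem~1]{psb} established both for samples drawn by Antithetic
Variates (AV) or Latin Hypercube Sampling (LHS). Our purpose is to prove their
theorem more simply.

\subsection{Related Literature}

The procedure comes from \citet{bm11}, who analyzed it for independent and
identically distributed (IID) sampling, using the gap estimators of
\citet{bm06}. The proof of \citet{psb}, which is the only one we know of for
their theorem, adapts that analysis. For finite stopping, it appeals to a
proposition of \citet{bm11} and to a uniform law of large numbers built on the
strong law of \citet{loh96}. For validity, it passes to auxiliary estimators,
dominates a series of error probabilities by Chernoff bounds, and applies Fatou's
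lemma twice. Each term is then bounded using the central limit theorem for LHS
\citep{owen92}, a variance inequality for LHS, and consistency of the sample
variance. Degenerate cases are treated separately through \citet{stein87}. The
Chernoff step assumes a comparison of moment generating functions that holds for
additive and for monotone integrands \citep{dh12}.

The tools used here are all known. The bounded differences inequality is due to
\citet{mcd89}, after \citet{hoef63} and \citet{azuma67}. Concentration for random
permutations goes back to \citet{maurey79}. Deducing it from bounded differences
through the Fisher--Yates shuffle, as we do, is a device that appears, e.g., in
\citet[Section~4.5]{latin26}. Our passage from pointwise to uniform bounds is the
usual compactness proof of the uniform law of large numbers \citep{jen69}; see
\citet{hdm08} for related transfers of convergence rates under non-IID sampling.
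Finally, \citet[Theorem~3.1]{ps20} apply the Borel--Cantelli lemma to the uniform
sampling error in a sequential method that allows AV and LHS. They assume a
mean-square bound on this error and $\sum_k n_k^{-1/2}<\infty$, which excludes
the sample sizes $n_k$ of order $\ln^2k$ treated here.

\subsection{Contributions}

Our proof rests on two observations. First, the reported interval is wider than
the stopping threshold by at least a fixed amount $\varepsilon-\varepsilon'$. It
is therefore enough that all gap estimates be accurate to within a fixed
tolerance, and their limiting distribution is irrelevant. The same accuracy forces
the procedure to stop. Second, an AV or LHS sample of size $n$ is a function of
$O(n)$ independent inputs, and changing one input changes at most three
observations. This makes inaccurate estimates exponentially unlikely.

The result is a single argument for both guarantees, both sampling methods, and
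both gap estimators. It takes for granted only basic probability: conditional
expectation, dominated convergence, Markov's inequality, and the Borel--Cantelli
lemma. It also drops two hypotheses of \citet{psb}, namely the comparison of
moment generating functions and the independence of the candidates from the
samples that assess them.

\subsection{Organization}

Section~\ref{sec:background} defines the procedure. Section~\ref{sec:vr} lists
the assumptions and verifies the two properties of AV and LHS that we need.
Section~\ref{sec:theory} proves the theorem, and Section~\ref{sec:con} discusses
its limits.

\section{Background on Sequential Sampling}
\label{sec:background}

\subsection{Solution Quality Assessment}

Given a sample $\tilde\xi^1,\ldots,\tilde\xi^n$, write
$F_n(x)=\frac1n\sum_{i=1}^nf(x,\tilde\xi^i)$. The Single Replication Procedure
(SRP) estimates $\mathcal{G}_x$ by
\begin{equation}
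\label{eq:gap}
\GAP(x)=F_n(x)-\min_{y\in X}F_n(y).
\end{equation}
It also computes the sample variance $\SV(x)$ of the differences
$f(x,\tilde\xi^i)-f(x_n^*,\tilde\xi^i)$, where $x_n^*$ is a measurably chosen
minimizer of $F_n$. Under AV, the values of $f$ are first averaged within
antithetic pairs, which alters $\SV$ but not \eqref{eq:gap}. The Averaged
Two-Replication Procedure (A2RP) runs SRP on two independent samples of size
$n/2$ and averages the two values of $\GAP$ and the two values of $\SV$. All we
use about $\SV$ is that it is nonnegative.

\subsection{Sequential Sampling Procedure}

The procedure has parameters $h>h'>0$, $\varepsilon>\varepsilon'>0$, $p>0$, and
$\alpha\in(0,1)$. Iteration $k$ takes a random candidate $x_k\in X$ and computes
$\GAP_k=\GAP(x_k)$ and $\SV_k=\SV(x_k)$ from a total of $n_k$ observations. It
halts at
\begin{equation}
\label{eq:T}
T=\inf\big\{k\ge1:\ \GAP_k\le h'\sqrt{\SV_k}+\varepsilon'\big\}
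\end{equation}
and reports the interval $[0,\,h\sqrt{\SV_T}+\varepsilon]$ for
$\mathcal{G}_{x_T}$. As usual, candidates and samples are regarded as defined for
all $k$, including $k>T$.

The $n_k$ are prescribed integers for which the estimators are defined. With
\[
c_p=\max\Big\{2\ln\Big(\frac{1}{\sqrt{2\pi}\,\alpha}\sum_{j\ge1}j^{-p\ln j}\Big),\,1\Big\},
\]
\citet{psb} require that $n_k$ (for LHS) or $n_k/2$ (for AV) be at least
$(c_p+2p\ln^2k)/(h-h')^2$. Either requirement implies
\begin{equation}
\label{eq:nk}
n_k\ge\frac{1+2p\ln^2k}{(h-h')^2},
\end{equation}
and we assume no more than this.

\section{Sequential Sampling with Variance Reduction}
\label{sec:vr}

\subsection{Problem Class and Assumptions}

We keep the following assumptions of \citet{psb}, with their labels.
\begin{description}
\item[\ASP] The set $X$ is nonempty and compact; $f(\cdot,\tilde\xi)$ is
continuous on $X$ with probability one (w.p.1); $|f|\le C$ on $X\times\Xi$ for a
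constant $C>0$; and $\tilde\xi$ has independent components.
\item[(A1)] W.p.1, some subsequence of $\{x_k\}$ converges to an optimal solution
of (SP).
\end{description}
For LHS they also assume the next condition, which we do \emph{not} use.
\begin{description}
\item[(A2)] For each $x\in X$ and $n\ge2$, the moment generating function of
$n(F_n(x)-F(x))$ is nowhere larger under LHS than under IID sampling.
\end{description}

Both sampling methods generate $n$ points of $(0,1)^d$ and turn them into
observations by applying the quantile function of the $j$th component of
$\tilde\xi$ to the $j$th coordinate. Since the components are independent, a
uniform point becomes an observation with distribution $P$. We now check that
both methods have the following properties.
\begin{description}
\item[(P1)] Each observation $\tilde\xi^i$ has distribution $P$.
\item[(P2)] The sample is a Borel function of at most $2nd$ independent inputs,
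and changing one input changes at most three observations.
\end{description}

\subsection{Sampling with AV}

The inputs are $n/2$ independent uniform points of $(0,1)^d$. An input $u$
produces the two points $u$ and $(1,\ldots,1)-u$, each of which is uniform. So
(P1) and (P2) hold.

\subsection{Sampling with LHS}

For $1\le i\le n$ and $1\le j\le d$, let $u_j^i$ be uniform on
$(\frac{i-1}{n},\frac in)$ and let $\pi_j$ be a uniform permutation of
$\{1,\ldots,n\}$, all independent. The $i$th point is
$(u_1^{\pi_1(i)},\ldots,u_d^{\pi_d(i)})$. Its coordinates are independent and
uniform on $(0,1)$, which gives (P1).

For (P2), write each permutation as a Fisher--Yates product
\[
\pi_j=(n\ \ b_j^n)\circ\cdots\circ(2\ \ b_j^2)\circ(1\ \ b_j^1),
\qquad b_j^i\in\{1,\ldots,i\},
\]
where $(i\ \ b)$ swaps $i$ and $b$, and is the identity if $b=i$. The product
determines $b_j^n=\pi_j(n)$ and then, after cancelling the leftmost factor,
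$b_j^{n-1}$, and so on. The $n!$ choices of $(b_j^1,\ldots,b_j^n)$ thus correspond
bijectively to the $n!$ permutations, so the $b_j^i$ are independent and uniform
on their ranges.

Take the $u_j^i$ and the $b_j^i$ as the $2nd$ inputs. Changing one $u_j^i$
changes one point. Changing one $b_j^i$ from $b$ to $b'$ turns
$\pi_j=\sigma\circ(i\ \ b)\circ\rho$ into $\sigma\circ(i\ \ b')\circ\rho$, with
the same permutations $\sigma$ and $\rho$. These agree outside
$\rho^{-1}(\{i,b,b'\})$, so at most three points change.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Preliminaries}

Under \ASP, $F$ is continuous by dominated convergence. We set $f(\cdot,\xi)=0$
for $\xi$ in a Borel $P$-null set, so that $f(\cdot,\xi)$ is continuous and
bounded by $C$ for every $\xi\in\mathbb{R}^d$. By (P1), this affects the procedure
only on a null event. The suprema below can then be taken over countable dense
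sets and are measurable. We write $\|F_n-F\|=\sup_{x\in X}|F_n(x)-F(x)|$.

We use the bounded differences inequality in the following weak form. If $Y$ is a
Borel function of independent inputs $Z_1,\ldots,Z_m$, and changing one input
changes $Y$ by at most $c>0$, then
\begin{equation}
\label{eq:bd}
\p{|Y-\mathbb{E}Y|>t}\le2\exp\big(-t^2/(2mc^2)\big),\qquad t>0.
\end{equation}
For completeness, here is the standard proof. The increments
$D_l=\mathbb{E}[Y\mid Z_1,\ldots,Z_l]-\mathbb{E}[Y\mid Z_1,\ldots,Z_{l-1}]$ have
conditional mean zero, and $|D_l|\le c$ by independence. Convexity of the
exponential gives
$\mathbb{E}[e^{\theta D_l}\mid Z_1,\ldots,Z_{l-1}]\le\cosh(\theta c)\le
e^{\theta^2c^2/2}$. Hence
$\mathbb{E}e^{\theta(Y-\mathbb{E}Y)}\le e^{m\theta^2c^2/2}$, and Markov's
inequality with $\theta=\pm t/(mc^2)$ gives \eqref{eq:bd}.

\begin{lem}
\label{lem:unif}
Assume \ASP{} and let $t>0$. There are $K,\beta>0$, depending only on $t$ and
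\textup{(SP)}, such that every AV or LHS sample of size $n$ satisfies
\[
\p{\|F_n-F\|>t}\le Ke^{-\beta n}.
\]
\end{lem}

\begin{proof}
For $r>0$, define the modulus of continuity
\[
w_r(\xi)=\sup\big\{|f(x,\xi)-f(y,\xi)|:\ x,y\in X,\ |x-y|\le r\big\}\in[0,2C].
\]
Since $X$ is compact, $w_r(\xi)\to0$ as $r\downarrow0$. By dominated convergence,
we can fix $r$ with $\e{w_r(\tilde\xi)}\le t/4$. Choose $y_1,\ldots,y_N\in X$ so
that each $x\in X$ lies within distance $r$ of some $y_l$.

Let $g$ be any of the $N+1$ functions $w_r,f(y_1,\cdot),\ldots,f(y_N,\cdot)$. Its
values lie in an interval of length $2C$. By (P1) and (P2), inequality
\eqref{eq:bd} with $m\le2nd$ and $c=6C/n$ gives
\[
\p{\Big|\frac1n\sum_{i=1}^ng(\tilde\xi^i)-\e{g(\tilde\xi)}\Big|>\frac t4}
\le2e^{-\beta n},\qquad\beta=\frac{(t/4)^2}{144\,d\,C^2}.
\]
So, except with probability at most $2(N+1)e^{-\beta n}$, all $N+1$ sample means
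are within $t/4$ of their expectations. In that case, for any $x\in X$ and $y_l$
within distance $r$ of $x$,
\[
|F_n(x)-F(x)|\le\frac1n\sum_{i=1}^nw_r(\tilde\xi^i)+|F_n(y_l)-F(y_l)|
+\e{w_r(\tilde\xi)}\le\frac t2+\frac t4+\frac t4=t.\qedhere
\]
\end{proof}

\subsection{Finite Stopping and Asymptotic Validity}

The next result contains Theorem~1 of \citet{psb}, which assumes (A2) as well and
concludes in part (ii) that the limit inferior is at least $1-\alpha$.

\begin{thm}
\label{thm:main}
Assume \ASP{} and (A1), and fix $\varepsilon>\varepsilon'>0$, $h'>0$, and $p>0$.
For each $h>h'$, run the procedure with AV or LHS, with SRP or A2RP, and with
sample sizes satisfying \eqref{eq:nk}. Then the stopping time \eqref{eq:T}
satisfies
\begin{enumerate}
\item[(i)] $\p{T<\infty}=1$ for every $h>h'$,
\item[(ii)] $\displaystyle\lim_{h\downarrow h'}
\p{\mathcal{G}_{x_T}\le h\sqrt{\SV_T}+\varepsilon}=1$.
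\end{enumerate}
\end{thm}

\begin{proof}
Put $\delta=\min\{\varepsilon'/2,\ \varepsilon-\varepsilon'\}$, and take $K$ and
$\beta$ from Lemma~\ref{lem:unif} with $t=\delta/2$. They do not depend on $h$.
Iteration $k$ uses one or two samples, each of size at least $n_k/2$. Let $B_k$ be
the event that $\|F_n-F\|>\delta/2$ for at least one of them. Since
$|\min F_n-\min F|\le\|F_n-F\|$, formula \eqref{eq:gap}, averaged over the two
samples in the case of A2RP, shows that
\begin{equation}
\label{eq:close}
|\GAP_k-\mathcal{G}_{x_k}|\le\delta\qquad\text{outside }B_k.
\end{equation}
With $\lambda=\beta/(2(h-h')^2)$, Lemma~\ref{lem:unif} and \eqref{eq:nk} give
\begin{equation}
\label{eq:sum}
\sum_{k\ge1}\p{B_k}\le2K\sum_{k\ge1}e^{-\beta n_k/2}
\le2Ke^{-\lambda}\sum_{k\ge1}k^{-2p\lambda\ln k}.
\end{equation}
The last series converges for every $\lambda>0$, as its terms are eventually below
$k^{-2}$, and its sum decreases in $\lambda$. Thus $\sum_k\p{B_k}$ is finite for
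each $h>h'$ and tends to zero as $h\downarrow h'$.

\smallskip\noindent
{\it (i)} By the Borel--Cantelli lemma, w.p.1 only finitely many $B_k$ occur. By
(A1) and the continuity of $F$, w.p.1 $\mathcal{G}_{x_k}\le\delta$ for infinitely
many $k$. So w.p.1 there is a $k$ for which \eqref{eq:close} gives
$\GAP_k\le2\delta\le\varepsilon'$, and then $T\le k$.

\smallskip\noindent
{\it (ii)} If $T<\infty$ and no $B_k$ occurs, then \eqref{eq:close} and
\eqref{eq:T} give
\[
\mathcal{G}_{x_T}\le\GAP_T+\delta\le h'\sqrt{\SV_T}+\varepsilon'+\delta
\le h\sqrt{\SV_T}+\varepsilon.
\]
By part (i), this happens with probability at least $1-\sum_k\p{B_k}$, which tends
to one.
\end{proof}

We add two remarks on scope. First, the events $B_k$ do not involve the
candidates, and they are combined only through a sum of probabilities. The
candidates may therefore depend on $h$ and on the assessment samples, and AV pairs
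may be reused across iterations. The $n_k$ may even be chosen from the data,
subject to \eqref{eq:nk}. In that case, regard a sample of each admissible size as
drawn in advance and let $B_k$ be the union over these sizes, which multiplies $K$
in the final bound of \eqref{eq:sum} by at most $(1-e^{-\beta})^{-1}$.

Second, removing (A2) enlarges the problem class. Let $\tilde\xi$ be uniform on
$\{-1,1\}^2$ and let $f(x,\xi)=|\xi_1-\xi_2|$. The two observations in an LHS
sample of size two are negatives of each other, so they give the same value of
$f$. The moment generating function in (A2) is then $\cosh2\theta$, which exceeds
its IID counterpart $\cosh^2\theta$ for $\theta\ne0$. When (A2) is unavailable,
\citet{psb} require either a lower bound on $\varepsilon-\varepsilon'$ (their
Theorem~2) or sample sizes with $k^q$, $q>1$, in place of $\ln^2k$ (their
Theorem~3). Those sample sizes also satisfy \eqref{eq:nk}, so
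Theorem~\ref{thm:main} contains both results for bounded $f$, and in particular
for LHS. It does not cover the part of their Theorem~3 that concerns AV with
unbounded $f$.

\section{Conclusions and Future Work}
\label{sec:con}

Finite stopping and asymptotic validity under AV and LHS both come from the sum
\eqref{eq:sum}: the first because it is finite, the second because it tends to
zero. Sample sizes of order $\ln^2k$ suffice for every problem satisfying \ASP,
with no need for monotonicity or additivity.

The limit in Theorem~\ref{thm:main}, like that of \citet{psb}, is taken with
$\varepsilon-\varepsilon'$ fixed. When this difference is tiny, as in their
experiments, \eqref{eq:sum} is informative only at very large sample sizes. At
moderate sizes, the normal approximation behind $c_p$ remains the practical guide.
Coverage bounds that stay useful as $\varepsilon-\varepsilon'$ shrinks are a
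natural subject for further study.

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.32681(2026)]{latin26}
arXiv:2612.32681. On the asymptotic number of Latin rectangles. Preprint, 2026.

\bibitem[Azuma(1967)]{azuma67}
K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Bayraksan and Morton(2006)]{bm06}
G.~Bayraksan and D.~P. Morton. Assessing solution quality in stochastic programs.
\emph{Mathematical Programming}, 108:495--514, 2006.

\bibitem[Bayraksan and Morton(2011)]{bm11}
G.~Bayraksan and D.~P. Morton. A sequential sampling procedure for stochastic
programming. \emph{Operations Research}, 59:898--913, 2011.

\bibitem[Drew and Homem-de-Mello(2012)]{dh12}
S.~S. Drew and T.~Homem-de-Mello. Some large deviations results for Latin
hypercube sampling. \emph{Methodology and Computing in Applied Probability},
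14:203--232, 2012.

\bibitem[Hoeffding(1963)]{hoef63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Homem-de-Mello(2008)]{hdm08}
T.~Homem-de-Mello. On rates of convergence for stochastic optimization problems
under non-independent and identically distributed sampling.
\emph{SIAM Journal on Optimization}, 19:524--551, 2008.

\bibitem[Jennrich(1969)]{jen69}
R.~I. Jennrich. Asymptotic properties of non-linear least squares estimators.
\emph{Annals of Mathematical Statistics}, 40:633--643, 1969.

\bibitem[Loh(1996)]{loh96}
W.-L. Loh. On Latin hypercube sampling. \emph{Annals of Statistics},
24:2058--2080, 1996.

\bibitem[Maurey(1979)]{maurey79}
B.~Maurey. Construction de suites sym\'etriques.
\emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris, S\'erie A},
288:679--681, 1979.

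\bibitem[McDiarmid(1989)]{mcd89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Owen(1992)]{owen92}
A.~B. Owen. A central limit theorem for Latin hypercube sampling.
\emph{Journal of the Royal Statistical Society, Series B}, 54:541--551, 1992.

\bibitem[Park et~al.(2020)]{psb}
J.~Park, R.~Stockbridge, and G.~Bayraksan. Variance reduction for sequential
sampling in stochastic programming. arXiv:2005.02458, 2020.

\bibitem[Pasupathy and Song(2020)]{ps20}
R.~Pasupathy and Y.~Song. Adaptive sequential SAA for solving two-stage
stochastic linear programs. arXiv:2012.03761, 2020.

\bibitem[Stein(1987)]{stein87}
M.~Stein. Large sample properties of simulations using Latin hypercube sampling.
\emph{Technometrics}, 29:143--151, 1987.

\end{thebibliography}

\end{document}
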